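\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{enumerate,indentfirst}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Vc}{\mathcal{V}}

\title{\Large\bf Infinite Horizon Stochastic Impulse Control with Delay:\\
a Short Proof by Contraction}
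\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Djehiche, Hamad\`ene, Hdhiri and Zaatra
which provides an optimal strategy for discounted, non-Markovian impulse control
with a fixed execution delay. As in their work, the filtration is Brownian, the
running reward is random, non-negative and bounded, and there are finitely many
impulse sizes, with non-negative costs. The delay and the discount make the
one-intervention operator a contraction on a space of continuous processes, so
the continuity of the value process needs no separate argument. The same proof
covers the risk-neutral and the risk-sensitive criteria, and it uses only basic
martingale theory.
\end{abstract}

\section{Introduction}

In an impulse control problem a controller shifts a random system at times of
her choice and pays for each shift. Inventory management and trading with fixed
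costs are standard examples. The Markovian theory is developed in Bensoussan and
Lions \cite{BL}. Djehiche, Hamad\`ene and Hdhiri \cite{DHH} removed the Markov
assumption, on a finite horizon, with the help of Snell envelopes and reflected
backward stochastic differential equations (BSDEs).

This note concerns orders which take effect only after a delay $\Delta>0$.
Markovian models of this kind are studied by Robin \cite{Robin}, by Bruder and
Pham \cite{BP}, and by {\O}ksendal and Sulem \cite{OS}, who reduce them to
iterated stopping problems. The non-Markovian problem was solved by Hdhiri and
Karouf \cite{HK} on a finite horizon, and by Djehiche, Hamad\`ene, Hdhiri and
Zaatra \cite{DHHZ} on an infinite one. Among later works, Perninge \cite{Per}
treats abstract reward functionals through Snell envelopes indexed by the past
of the control. Djehiche and Hamad\`ene \cite{DH} carry the method of
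\cite{DHHZ} over to discrete time. Hamad\`ene and Hdhiri \cite{HH} use reflected
BSDEs for the variant in which the size of an impulse is chosen when it is
executed.

The theorem of \cite{DHHZ} assumes a Brownian filtration, a discount rate $r>0$,
a running reward with values in $[0,\gamma]$, and finitely many impulse sizes
with positive costs. It says that the limit $Y$ of an iterative scheme $(Y^n)$
gives the value of the problem, and that it is optimal to intervene whenever $Y$
meets its obstacle. In the original proof, which is the only one we know, $Y$ is
an increasing limit of solutions of reflected BSDEs and is at first only
c\`adl\`ag. The main work is to exclude jumps: a jump at a predictable time $T$
is shown to force jumps at $T+\Delta$, $T+2\Delta,\dots$, and the discount then
yields a contradiction. The construction, the study of jumps and the
verification are carried out a second time for exponential utility.

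Our contribution is a proof in which jumps never arise. We apply the mechanism
just described to the distance between two candidate value processes. A decision
taken after time $t$ involves the continuation value only after $t+\Delta$.
Hence the operator which sends $Y^{n-1}$ to $Y^n$ is a contraction, of ratio
$e^{-r\Delta}$, on a complete space of \emph{continuous} processes. Banach's
theorem gives at once the existence of $Y$, its continuity and its dynamic
programming equation. One inequality, Lemma \ref{lem:step}, yields both the
contraction and the optimality of the strategy. We need no BSDE theory, no
monotone limit theorem for supermartingales or Snell envelopes, and no
predictable times. The argument also gives a geometric rate of convergence, and
it allows zero costs and risk-averse exponential utility.

Several ingredients are borrowed. The scheme and the strategy are those of
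\cite{DHHZ}. Contraction arguments in discounted dynamic programming are
classical, see Blackwell \cite{Bl} and Denardo \cite{De}. Certainty equivalents,
which let us treat both criteria together, are a usual device in risk-sensitive
control, see for instance Pitera and Stettner \cite{PS}. Indexing the processes
by a deterministic shift and then pasting is done in \cite{HH}. The two facts we
need about a single stopping problem are also classical, and we prove them.

Section 2 fixes the notation and states these two facts. Section 3 describes the
control problem. Section 4 contains the contraction argument, and Section 5 the
main theorem. Section 6 translates it into the risk-sensitive notation of
\cite{DHHZ}. The appendix proves the facts of Section 2.

\section{Preliminary results}

We work on a complete probability space with the completed filtration
$(\Fc_t)_{t\ge0}$ of a $d$-dimensional Brownian motion $B$. We put
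$\Fc_\infty=\bigvee_t\Fc_t$ and write $\Pc$ for the progressive
$\sigma$-algebra. Stopping times take values in $[0,\infty]$, and $\Tc_\sigma$
is the set of stopping times $\tau\ge\sigma$. \emph{Continuous} always means
continuous on the compact interval $[0,\infty]$. We write $\Cc$ for the set of
bounded, continuous, adapted processes, identified when indistinguishable. A
random variable is \emph{simple} if it takes finitely many values.

Fix a utility function $u$, either $u(z)=z$ or
$u(z)=\operatorname{sgn}(\theta)e^{\theta z}$ with $\theta\ne0$. For a stopping
time $\sigma$ and a bounded random variable $\eta$, set
\[
\Ec_\sigma[\eta]=u^{-1}\big(\E[u(\eta)\,|\,\Fc_\sigma]\big).
\]
This is $\E[\eta|\Fc_\sigma]$ in the first case and
$\theta^{-1}\log\E[e^{\theta\eta}|\Fc_\sigma]$ in the second. In both cases the
following rules are immediate.
\begin{enumerate}[i)]
\item If $\eta\le\eta'$ on $A\in\Fc_\sigma$, then
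$\Ec_\sigma[\eta]\le\Ec_\sigma[\eta']$ on $A$.
\item $\Ec_\sigma[\zeta+\eta]=\zeta+\Ec_\sigma[\eta]$ if $\zeta$ is bounded and
$\Fc_\sigma$-measurable.
\item $\Ec_\sigma[\Ec_\tau[\eta]]=\Ec_\sigma[\eta]$ if $\tau\in\Tc_\sigma$.
\end{enumerate}

The next lemma is standard, see \cite[Chapter VI]{DM} for (a) and \cite{EK} or
\cite[Appendix D]{KS} for (b). A direct proof is given in the appendix.

\begin{Lemma}\label{lem:classical}
{\rm(a)} Let $X$ be a bounded continuous process with each $X_t$ measurable for
$\Fc_\infty$. There is $P\in\Cc$ such that $P_\tau=\Ec_\tau[X_\tau]$ for all
$\tau\in\Tc_0$.

{\rm(b)} Let $W\in\Cc$. There is $S\in\Cc$, the Snell envelope of $W$, such that
\[
S_\sigma\ge\Ec_\sigma[W_\tau]\qquad\text{for all }\sigma\in\Tc_0,\
\tau\in\Tc_\sigma,
\]
with equality for the stopping time $\tau=\inf\{t\ge\sigma:W_t\ge S_t\}$. In
particular $S_t=\esssup_{\tau\in\Tc_t}\Ec_t[W_\tau]$.
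\end{Lemma}

\section{Formulation of the problem}

The data are a $\Pc$-measurable process $L$ with values in $\R^l$, a non-empty
finite set $U\subset\R^l$ of impulse sizes, a delay $\Delta>0$, a discount rate
$r>0$, a running reward $h$ and a cost $\psi$. The following assumption is in
force from now on.

\begin{Assumption}\label{ass}
The function $h:[0,\infty)\times\Omega\times\R^l\to\R$ is
$\Pc\otimes\mathcal B(\R^l)$-measurable and $0\le h\le\gamma$ for a constant
$\gamma$. The function $\psi:U\to\R$ is non-negative.
\end{Assumption}

\noindent In \cite{DHHZ} the cost is moreover positive, which we shall not use.

A \emph{move after} a stopping time $\sigma$ is a pair $(\tau,\beta)$, where
$\tau\in\Tc_\sigma$ and $\beta$ is $U$-valued and $\Fc_\tau$-measurable. To a
sequence $\delta=(\tau_n,\beta_n)_{n\ge0}$ we attach its execution times and
cumulated impulses
\begin{equation}\label{eq:sigma}
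\sigma_0=0,\qquad\xi_0=0,\qquad\sigma_{n+1}=\tau_n+\Delta,\qquad
\xi_{n+1}=\xi_n+\beta_n .
\end{equation}
We call $\delta$ an \emph{admissible strategy}, and write $\delta\in\Ac$, if
each $(\tau_n,\beta_n)$ is a move after $\sigma_n$. Then $\sigma_n\ge n\Delta$.
The controlled process is $L^\delta=L+\xi_n$ on $[\sigma_n,\sigma_{n+1})$. The
problem is to maximize over $\Ac$
\[
J(\delta)=\E\big[u(R(\delta))\big],\qquad
R(\delta)=\int_0^\infty e^{-rs}h(s,L^\delta_s)\,ds
-\sum_{n\ge0}e^{-r(\tau_n+\Delta)}\psi(\beta_n).
\]

For $0\le s\le t\le\infty$, $x\in\R^l$ and $b\in U$, put
\[
H_{s,t}(x)=\int_s^te^{-rv}h(v,L_v+x)\,dv,\qquad
G_{s,t}(x,b)=H_{s,t+\Delta}(x)-e^{-r(t+\Delta)}\psi(b).
\]
Thus $G_{s,t}(x,b)$ is the net gain from time $s$ until the execution of an
order $b$ placed at time $t$. For every $\delta\in\Ac$,
\begin{equation}\label{eq:sum}
R(\delta)=\sum_{n\ge0}G_{\sigma_n,\tau_n}(\xi_n,\beta_n),\qquad
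|G_{\sigma_n,\tau_n}(\xi_n,\beta_n)|\le
\Big(\frac\gamma r+\max_U\psi\Big)e^{-rn\Delta}.
\end{equation}

\section{Iterative scheme}

Let $c(t)=\frac\gamma re^{-rt}$, so that $0\le H_{s,t}(x)\le c(s)-c(t)$. Let
$\Vc$ be the set of families $y=(y(x))_{x\in\R^l}$ of processes of $\Cc$ such
that $0\le y_t(x)\le c(t)$, with the distance
\[
\|y-y'\|=\sup_{x\in\R^l}\Big\|\sup_{0\le t<\infty}
e^{rt}|y_t(x)-y'_t(x)|\Big\|_{L^\infty}.
\]
This space has diameter at most $\gamma/r$. It is complete, since uniform limits
preserve continuity, adaptedness and the bounds. For a simple random vector
$\xi$ we write $y_t(\xi)=\sum_x\one_{\{\xi=x\}}y_t(x)$, so no regularity in $x$
is needed.

For $y\in\Vc$, define the value of ordering now and the value of ordering at the
best time:
\begin{align}
\Mc y_t(x)&=\max_{b\in U}\Ec_t\big[G_{t,t}(x,b)+y_{t+\Delta}(x+b)\big],
\label{eq:M}\\
\Phi y_t(x)&=\esssup_{\tau\in\Tc_t}\Ec_t\big[H_{t,\tau}(x)+\Mc y_\tau(x)\big].
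\label{eq:Phi}
\end{align}
By Lemma \ref{lem:classical}(a) we can take $\Mc y(x)\in\Cc$, and \eqref{eq:M}
then holds at stopping times too. By Lemma \ref{lem:classical}(b) and rule ii)
we can take $\Phi y(x)\in\Cc$, because
\begin{equation}\label{eq:snell}
H_{0,\cdot}(x)+\Phi y(x)\quad\text{is the Snell envelope of}\quad
H_{0,\cdot}(x)+\Mc y(x).
\end{equation}

\begin{Lemma}\label{lem:step}
Let $y\in\Vc$, $\sigma\in\Tc_0$, and let $\xi$ be simple and
$\Fc_\sigma$-measurable. Every move $(\tau,\beta)$ after $\sigma$ satisfies
\begin{equation}\label{eq:step}
\Phi y_\sigma(\xi)\ge
\Ec_\sigma\big[G_{\sigma,\tau}(\xi,\beta)+y_{\tau+\Delta}(\xi+\beta)\big].
\end{equation}
Equality holds if the move is \emph{greedy}, that is, if
\[
\tau=\inf\{s\ge\sigma:\Mc y_s(\xi)\ge\Phi y_s(\xi)\}\quad\text{and}\quad
\Mc y_\tau(\xi)=
\Ec_\tau\big[G_{\tau,\tau}(\xi,\beta)+y_{\tau+\Delta}(\xi+\beta)\big].
\]
A greedy move exists.
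\end{Lemma}

\begin{proof}
Rule i) allows us to apply \eqref{eq:snell} on each event
$\{\xi=x\}\in\Fc_\sigma$, and \eqref{eq:M} on each event
$\{\xi=x,\beta=b\}\in\Fc_\tau$. This gives
\[
\Phi y_\sigma(\xi)\ge\Ec_\sigma\big[H_{\sigma,\tau}(\xi)+\Mc y_\tau(\xi)\big],
\qquad
\Mc y_\tau(\xi)\ge
\Ec_\tau\big[G_{\tau,\tau}(\xi,\beta)+y_{\tau+\Delta}(\xi+\beta)\big].
\]
Since $H_{\sigma,\tau}+G_{\tau,\tau}=G_{\sigma,\tau}$, rules i)--iii) combine
these two inequalities into \eqref{eq:step}. On each event $\{\xi=x\}$, the
greedy time is the hitting time of Lemma \ref{lem:classical}(b). Hence it is a
stopping time, and it turns the first inequality into an equality. For a greedy
move the second one is an equality by definition. To obtain such a move, order
$U$ and let $\beta$ be, on $\{\xi=x\}$, the first $b$ which attains the maximum
in \eqref{eq:M} at time $\tau$.
\end{proof}

\begin{Proposition}\label{prop:contraction}
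The operator $\Phi$ maps $\Vc$ into itself, and
$\|\Phi y-\Phi y'\|\le e^{-r\Delta}\|y-y'\|$ for all $y,y'\in\Vc$.
\end{Proposition}

\begin{proof}
By continuity it suffices to argue at a fixed time $t$. We use Lemma
\ref{lem:step} with $\sigma=t$ and $\xi=x$. A move with $\tau=\infty$ shows that
$\Phi y_t(x)\ge0$. Now let $(\tau,\beta)$ be greedy for $y$, and write
$G=G_{t,\tau}(x,\beta)$. Since $G\le c(t)-c(\tau+\Delta)$,
\[
\Phi y_t(x)=\Ec_t\big[G+y_{\tau+\Delta}(x+\beta)\big]\le c(t).
\]
Thus $\Phi y\in\Vc$. Since $\tau+\Delta\ge t+\Delta$, the same equality and then
\eqref{eq:step} for $y'$ give
\[
\Phi y_t(x)\le\Ec_t\big[G+y'_{\tau+\Delta}(x+\beta)\big]
+e^{-r(t+\Delta)}\|y-y'\|
\le\Phi y'_t(x)+e^{-r(t+\Delta)}\|y-y'\|.
\]
Exchanging $y$ and $y'$ completes the proof.
\end{proof}

By Banach's theorem there is a unique $Y\in\Vc$ with $\Phi Y=Y$. We set
$O=\Mc Y$. Start the iteration from $Y^0_t(x)=\Ec_t[H_{t,\infty}(x)]$, which
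defines an element of $\Vc$ by Lemma \ref{lem:classical}(a), and put
$Y^n=\Phi Y^{n-1}$ and $O^n=\Mc Y^{n-1}$. Then
$\|Y-Y^n\|\le e^{-rn\Delta}\gamma/r$. Together with \eqref{eq:M}, this gives for
$n\ge1$
\begin{equation}\label{eq:rate}
|Y_t(x)-Y^n_t(x)|\le c(t+n\Delta),\qquad|O_t(x)-O^n_t(x)|\le c(t+n\Delta).
\end{equation}

The rest of this section only matches our notation with that of \cite{DHHZ}.
There the scheme is indexed by a stopping time $\nu$ and a simple
$\Fc_\nu$-measurable $\xi$. With $f_s=e^{-rs}h(s,L_s+\xi)\one_{\{s\ge\nu\}}$, it
reads
\begin{equation}\label{eq:scheme}
\begin{aligned}
Y^0_t(\nu,\xi)&=\Ec_t\Big[\int_t^\infty f_s\,ds\Big],\\
O^n_t(\nu,\xi)&=\max_{b\in U}\Ec_t\Big[\int_t^{t+\Delta}f_s\,ds
-e^{-r(t+\Delta)}\psi(b)+Y^{n-1}_{t+\Delta}(\nu,\xi+b)\Big],\\
Y^n_t(\nu,\xi)&=\esssup_{\tau\in\Tc_t}\Ec_t\Big[\int_t^\tau f_s\,ds
+O^n_\tau(\nu,\xi)\Big].
\end{aligned}
\end{equation}

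\begin{Proposition}\label{prop:same}
The processes $Y^n(\nu,\xi)$ and $O^n(\nu,\xi)$ converge, at the rate
\eqref{eq:rate}, to continuous processes $Y(\nu,\xi)$ and $O(\nu,\xi)$ which
satisfy the last two equations of \eqref{eq:scheme} without superscripts. On
$[\nu,\infty]$ we have $Y(\nu,\xi)=Y(\xi)$ and $O(\nu,\xi)=O(\xi)$.
\end{Proposition}

\begin{proof}
The reward $\tilde h(s,z)=h(s,z+\xi)\one_{\{s\ge\nu\}}$ satisfies Assumption
\ref{ass}, and its iterates at the point $x$ are $Y^n(\nu,\xi+x)$ and
$O^n(\nu,\xi+x)$. This proves the first assertion.

We check the second one successively for $Y^0,O^1,Y^1,O^2,\dots$, each time for
all $\xi$. Fix $t$ and $x$. On the event $\{\nu\le t,\xi=x\}\in\Fc_t$, the
bracket in the relevant line of \eqref{eq:scheme} equals the bracket defining
$Y^0_t(x)$, $O^n_t(x)$ or $Y^n_t(x)$, by the form of $f$ and the preceding step.
By rule i), the two processes agree at time $t$ on this event. Continuity gives
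the identity on $[\nu,\infty]$. Finally, let $n\to\infty$.
\end{proof}

\begin{Remark}
For $u(z)=z$, the process $Y^n=Y^n(\nu,\xi)$, $n\ge1$, is introduced in
\cite{DHHZ} through the reflected BSDE
\[
Y^n_t=\int_t^\infty f_s\,ds+K_\infty-K_t-\int_t^\infty Z_s\,dB_s,\qquad
Y^n\ge O^n,\qquad\int_0^\infty(Y^n_s-O^n_s)\,dK_s=0,
\]
where $K$ is continuous and non-decreasing and $K,Z$ are square integrable. This
is the process of \eqref{eq:scheme}. Indeed, conditioning gives
$Y^n_t\ge\E[\int_t^\tau f_s\,ds+O^n_\tau|\Fc_t]$ for $\tau\in\Tc_t$. Equality
holds at the first $\tau\in[t,\infty]$ with $Y^n_\tau=O^n_\tau$, as $K$ is
constant on $[t,\tau]$. For $n=0$ there is no obstacle and $K=0$, which gives
the first line of \eqref{eq:scheme}.
\end{Remark}

\section{The optimal strategy}

For $u(z)=z$, the following statement is the main theorem of
\cite[Section 6]{DHHZ}.

\begin{Theorem}\label{thm}
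Let Assumption \ref{ass} hold. Define $\delta^*=(\tau^*_n,\beta^*_n)_{n\ge0}$
recursively as follows. Let $\sigma_n,\xi_n$ be attached to $\delta^*$ by
\eqref{eq:sigma}, and put $\nu_0=0$ and $\nu_n=\tau^*_{n-1}$ for $n\ge1$. Set
\[
\tau^*_n=\inf\{s\ge\sigma_n:O_s(\nu_n,\xi_n)\ge Y_s(\nu_n,\xi_n)\},
\]
and let $\beta^*_n$ be any $U$-valued, $\Fc_{\tau^*_n}$-measurable random
variable for which
\[
O_{\tau^*_n}(\nu_n,\xi_n)=\Ec_{\tau^*_n}\big[
G_{\tau^*_n,\tau^*_n}(\xi_n,\beta^*_n)
+Y_{\tau^*_n+\Delta}(\tau^*_n,\xi_n+\beta^*_n)\big].
\]
Such a choice is possible at every step, $\delta^*$ is admissible, and
\[
u\big(Y_0(0,0)\big)=\sup_{\delta\in\Ac}J(\delta)=J(\delta^*).
\]
\end{Theorem}

\begin{proof}
By Proposition \ref{prop:same} we may drop the first arguments of $Y$ and $O$.
Since $Y=\Phi Y$ and $O=\Mc Y$, the two conditions then say exactly that
$(\tau^*_n,\beta^*_n)$ is a greedy move for $(Y,\sigma_n,\xi_n)$. By Lemma
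\ref{lem:step}, $\delta^*$ exists and is admissible.

Now let $\delta=(\tau_n,\beta_n)_{n\ge0}$ be any admissible strategy, with its
own $\sigma_n$ and $\xi_n$, and put
\[
V_n=\sum_{k<n}G_{\sigma_k,\tau_k}(\xi_k,\beta_k)+Y_{\sigma_n}(\xi_n).
\]
The sum is $\Fc_{\sigma_n}$-measurable. Hence Lemma \ref{lem:step} with $y=Y$
gives $V_n\ge\Ec_{\sigma_n}[V_{n+1}]$, and so
\[
\E[u(V_n)]\ge\E[u(V_{n+1})],\qquad\text{with equality if }\delta=\delta^*.
\]
We have $V_0=Y_0(0)$. By \eqref{eq:sum} and
$0\le Y_{\sigma_n}(\xi_n)\le c(n\Delta)$, the sequence $V_n$ converges boundedly
to $R(\delta)$. Therefore $u(Y_0(0))\ge J(\delta)$, with equality if
$\delta=\delta^*$.
\end{proof}

\begin{Remark}
The same computation solves the problem with at most $N$ interventions
\cite[Section 5]{DHHZ}, that is, with $\tau_N=\infty$. For $n\le N$, put
$Y^{N-n}$ in place of $Y$ in $V_n$, and use Lemma \ref{lem:step} with
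$y=Y^{N-n-1}$ at each step $n<N$. Since now $V_N=\Ec_{\sigma_N}[R(\delta)]$, the
maximum of $J$ over these strategies is $u(Y^N_0(0))$, and greedy moves attain
it. By \eqref{eq:rate}, the restriction lowers the optimal value of $u^{-1}(J)$
by at most $\frac\gamma re^{-rN\Delta}$.
\end{Remark}

\section{The risk-sensitive problem}

Take $u(z)=e^z$, as in \cite[Section 7]{DHHZ}, so that
$J(\delta)=\E[e^{R(\delta)}]$. Put $\widehat Y^n=e^{Y^n}$ and
$\widehat O^n=e^{O^n}$. Exponentiating \eqref{eq:scheme} gives
\begin{align*}
\widehat Y^0_t(\nu,\xi)&=\E\big[e^{\int_t^\infty f_s\,ds}\,\big|\,\Fc_t\big],\\
\widehat O^n_t(\nu,\xi)&=\max_{b\in U}\E\big[
e^{\int_t^{t+\Delta}f_s\,ds-e^{-r(t+\Delta)}\psi(b)}\,
\widehat Y^{n-1}_{t+\Delta}(\nu,\xi+b)\,\big|\,\Fc_t\big],\\
\widehat Y^n_t(\nu,\xi)&=\esssup_{\tau\in\Tc_t}\E\big[
e^{\int_t^\tau f_s\,ds}\,\widehat O^n_\tau(\nu,\xi)\,\big|\,\Fc_t\big],
\end{align*}
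which is the scheme used there. Its limits are therefore the continuous
processes $\widehat Y=e^Y$ and $\widehat O=e^O$. The conditions which define the
risk-sensitive strategy in \cite{DHHZ} are the exponentials of the two
conditions in Theorem \ref{thm}. The theorem thus reads
\[
\widehat Y_0(0,0)=\sup_{\delta\in\Ac}\E\big[e^{R(\delta)}\big]
=\E\big[e^{R(\delta^*)}\big],
\]
and this is the risk-sensitive theorem of \cite{DHHZ}.

\section{Appendix}

We prove Lemma \ref{lem:classical} by the classical method of approximation on
finite time grids. We use optional sampling, Doob's $L^2$ inequality, and the
fact that for bounded $\eta$ the Brownian martingale $\E[\eta|\Fc_t]$ has a
version which is continuous on $[0,\infty]$ \cite[Chapters II and V]{RY}. We
always take this version. It suffices to treat $u(z)=z$. For the other
utilities, apply this case to $u(X)$ and $u(W)$ and compose the resulting
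processes with $u^{-1}$.

Let $\pi_m=\{j2^{-m}:0\le j\le m2^m\}\cup\{\infty\}$, with points
$t_0<t_1<\cdots$. Let $w_m$ be the largest oscillation of the given process, $X$
or $W$, over the cells $[t_j,t_{j+1}]$. The $w_m$ are uniformly bounded and
decrease to $0$. By Doob's inequality,
\[
\varepsilon_m:=\sup_t\E[w_m|\Fc_t]\ \downarrow\ 0\qquad\text{a.s.}
\]

\medskip
\noindent\textbf{Part (I): Projection.}
Let $X^m_t=\sum_j\varphi_j(t)X_{t_j}$ be the interpolation of $X$ on $\pi_m$
which is affine in $e^{-t}$ on each cell. The $\varphi_j$ are deterministic and
continuous, and $|X^m-X|\le w_m$. The process
$P^m_t=\sum_j\varphi_j(t)\E[X_{t_j}|\Fc_t]$ belongs to $\Cc$, and
$P^m_\tau=\E[X^m_\tau|\Fc_\tau]$ by optional sampling. Hence
\[
\big|P^m_\tau-\E[X_\tau|\Fc_\tau]\big|\le\varepsilon_m\qquad(\tau\in\Tc_0).
\]
Taking rational times, we get
$\sup_t|P^m_t-P^k_t|\le\varepsilon_m+\varepsilon_k$. So $P^m$ converges
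uniformly a.s., and its limit satisfies (a).

\medskip
\noindent\textbf{Part (II): Snell envelope.}
Define backwards
\[
S^m_\infty=W_\infty,\qquad
S^m_t=\max\big(W_t,\ \E[S^m_{t_{j+1}}|\Fc_t]\big)\quad
\text{for }t_j\le t<t_{j+1}.
\]
Since $S^m_{t_{j+1}}\ge W_{t_{j+1}}$, the process $S^m$ is continuous. Fix $t$.
Along the finite set $\{t\}\cup(\pi_m\cap[t,\infty])$, the process $S^m$ is a
supermartingale which dominates $W$, and its next increment has conditional mean
zero wherever $S^m>W$. So $S^m_t$ is the maximum of $\E[W_\tau|\Fc_t]$ over the
stopping times with values in this set. Rounding an arbitrary $\tau\in\Tc_t$ up
to $\pi_m$ changes $W_\tau$ by at most $w_m$. Therefore
\[
S^m_t\le\esssup_{\tau\in\Tc_t}\E[W_\tau|\Fc_t]\le S^m_t+\varepsilon_m .
\]
As in Part (I), $S^m$ converges uniformly a.s.\ to some $S\in\Cc$. We have
$W\le S^m\le S\le S^m+\varepsilon_m$ and $S_\infty=W_\infty$. The limit $S$ is a
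supermartingale along $\bigcup_m\pi_m$, hence on $[0,\infty]$ by continuity.
This gives the inequality in (b).

Let $\sigma\in\Tc_0$, and consider the stopping time
$D=\inf\{t\ge\sigma:S_t=W_t\}$. Let $\sigma^m$ be $\sigma$ rounded up to
$\pi_m$, and let $\rho_m$ be the first point of $\pi_m\cap[\sigma^m,\infty]$ at
which $S^m=W$. The grid increments of $S^m$ between these two times have
conditional mean zero, so $\E[S^m_{\rho_m}]=\E[S^m_{\sigma^m}]$. By bounded
convergence, $\E[S_{\rho_m}]\to\E[S_\sigma]$. Moreover
$0\le S_{\rho_m}-W_{\rho_m}\le\varepsilon_m$. Thus a.s.\ every limit point of
$(\rho_m)$ in $[0,\infty]$ is at least $D$, which means that
$\rho_m\wedge D\to D$. Consequently
\[
\E[W_D]=\E[S_D]=\lim_m\E[S_{\rho_m\wedge D}]\ge\lim_m\E[S_{\rho_m}]
=\E[S_\sigma].
\]
Since $\E[W_D|\Fc_\sigma]\le S_\sigma$, we conclude that
$\E[W_D|\Fc_\sigma]=S_\sigma$. This proves (b). \qed

\begin{thebibliography}{99}

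\bibitem{BL} A. Bensoussan and J.-L. Lions, \emph{Impulse Control and
Quasi-Variational Inequalities}, Gauthier-Villars, 1984.

\bibitem{Bl} D. Blackwell, Discounted dynamic programming, \emph{Ann. Math.
Statist.} 36 (1965), 226--235.

\bibitem{BP} B. Bruder and H. Pham, Impulse control problem on finite horizon
with execution delay, \emph{Stochastic Process. Appl.} 119 (2009), 1436--1469.

\bibitem{DM} C. Dellacherie and P.-A. Meyer, \emph{Probabilities and Potential
B}, North-Holland, 1982.

\bibitem{De} E. V. Denardo, Contraction mappings in the theory underlying
dynamic programming, \emph{SIAM Rev.} 9 (1967), 165--177.

\bibitem{DH} B. Djehiche and S. Hamad\`ene, Discrete time stochastic impulse
control with delay, arXiv:2501.10444, 2025.

\bibitem{DHH} B. Djehiche, S. Hamad\`ene and I. Hdhiri, Stochastic impulse
control of non-Markovian processes, \emph{Appl. Math. Optim.} 61 (2010), 1--26.

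\bibitem{DHHZ} B. Djehiche, S. Hamad\`ene, I. Hdhiri and H. Zaatra, Infinite
horizon stochastic impulse control with delay and random coefficients,
\emph{Math. Oper. Res.} 47 (2022), 665--689. Section numbers refer to
arXiv:1904.11924.

\bibitem{EK} N. El Karoui, Les aspects probabilistes du contr\^ole stochastique,
in \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour IX--1979}, Lecture
Notes in Math. 876, Springer, 1981, 73--238.

\bibitem{HH} S. Hamad\`ene and I. Hdhiri, Optimal stochastic impulse control
problem with delay with actions decided at the execution time,
arXiv:2601.15803, 2026.

\bibitem{HK} I. Hdhiri and M. Karouf, Optimal stochastic impulse control with
random coefficients and execution delay, \emph{Stochastics} 90 (2018), 151--164.

\bibitem{KS} I. Karatzas and S. E. Shreve, \emph{Methods of Mathematical
Finance}, Springer, 1998.

\bibitem{OS} B. {\O}ksendal and A. Sulem, Optimal stochastic impulse control
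with delayed reaction, \emph{Appl. Math. Optim.} 58 (2008), 243--255.

\bibitem{Per} M. Perninge, Infinite horizon impulse control of stochastic
functional differential equations, arXiv:2003.08833, 2020.

\bibitem{PS} M. Pitera and {\L}. Stettner, Long-run risk sensitive dyadic
impulse control, arXiv:1906.06389, 2019.

\bibitem{RY} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian
Motion}, 3rd ed., Springer, 1999.

\bibitem{Robin} M. Robin, Contr\^ole impulsionnel avec retard pour des processus
de Markov, \emph{Ann. Sci. Univ. Clermont} 61 (1976), 115--128.

\end{thebibliography}
\end{document}
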